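# Sampling from a Round Convex Body Takes Nearly $\sqrt d$ Convex Optimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin algorithms for constrained sampling see the constraint set through projections, that is, through convex programs solved over it. We prove that one sample costs polynomially many such programs. A randomized algorithm that samples uniformly from all convex bodies between the balls of radius $1$ and $2$ in $\mathbb R^d$ needs at least $c\sqrt d/\log d$ exact projections. If it may instead minimize *any convex function of its choice* over the body, it still needs $c\sqrt d/\log^3 d$ calls when the ratio of the radii is $d^{1/4}$, and nearly $d^{1/4}$ calls when the ratio is $2$. These bounds hold for total variation error $0.99$, and for Wasserstein error a small constant times the outer radius. The hard bodies hide a linear system in the volumes of their slices. The proof computes the information carried by an exact minimizer, and controls it through an inequality for products of quadratics under the Gaussian measure.

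## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a convex body with $B(0,r)\subset\Omega\subset B(0,D)$, and let $\mathrm d\mu^*(z)\propto e^{-f(z)}1_\Omega(z)\,\mathrm dz$ with $f$ smooth and convex. A standard way to sample from $\mu^*$ is the Moreau–Yosida Unadjusted Langevin Algorithm (MYULA) of Brosse et al. (2017),
$$
z_{t+1}=z_t-h\Big(\nabla f(z_t)+\frac{z_t-\operatorname{proj}_\Omega(z_t)}{\beta}\Big)+\sqrt{2h}\,\zeta_t ,
$$
where the $\zeta_t$ are independent standard Gaussian vectors. Rolland et al. (2020) decrease $h$ and $\beta$ in stages, as in multistage optimization methods. For fixed radii and accuracy, their double-loop algorithm lowers the number of projections from $\tilde O(d^5)$ to $\tilde O(d^{3.5})$.

How far can this transfer from optimization go? In optimization, a projection oracle makes the constraint free: projected gradient descent has the same dimension-free rate as gradient descent. Without constraints, sampling has almost caught up, since well-conditioned targets can be sampled with $d^{o(1)}$ first-order queries (OpenAI, 2026). One could hope that $d^{o(1)}$ projections suffice on a round body. Failing that, one could try preconditioned projections, mirror steps, or randomly perturbed convex objectives.

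We show that none of these can succeed, already for $f=0$.

Our hard bodies are unions of ellipsoidal slices, indexed by a point $x$ of a ball. The shape matrix of a slice is affine in $Mx$, where $M$ is a hidden matrix. The optimality conditions of a convex program over the body then involve only one product with $M$ and one with $M^\top$. The *volume* of the slice, however, behaves like $\exp(-cd|Mx|^2)$. A uniform sample therefore resembles $M^{-1}$ applied to noise, and reveals the least singular vector of a block of $M$ of size about $\sqrt d$.

The difficulty is that a minimizer solves an equation in $M$, so the point at which $M$ is probed depends on all of $M$. This can be very informative. For example, one projection onto an ellipsoid solves a linear system. We show that all the extra information sits in one Jacobian determinant per query, and we bound the effect of these determinants.

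Our contributions are the following.

- We prove that $c\sqrt d/\log d$ exact projections are necessary, even when $D/r=2$ (Theorem 7).
- We prove that $\min\{\sqrt d,\,(D/r)\,d^{1/4}\}$ calls are necessary, up to logarithms, for an oracle that minimizes arbitrary convex functions over the body (Theorem 9).
- We give a method for lower bounds against oracles whose answers are defined implicitly (Lemmas 5, 6 and 8).

Table 1 compares these results with known bounds.

**Road map.** Section 3 defines the oracles and collects facts about Gaussian polynomials and Wishart matrices. Section 4 constructs the bodies, computes the posterior law of their parameters, and treats projections. Section 5 treats arbitrary convex objectives. The proofs are in the appendices.

## 2 Related work

**Unconstrained sampling.** Chewi et al. (2023) proved gradient lower bounds for Gaussian targets. One of their arguments builds on the hardness of estimating the least eigenvalue of a Wishart matrix from matrix–vector products, due to Braverman et al. (2020). See Dereziński et al. (2026) for two-sided products. Our source of hardness is the same. Those arguments concern query vectors chosen by the algorithm, and do not cover implicitly defined answers. At condition number $2$, the first-order complexity of sampling lies between $\exp(c\log^{1/3}d)$ (Zhou and Suzuki, 2026) and $d^{o(1)}$ (OpenAI, 2026).

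**Constrained sampling.** Samplers based on projections are analyzed by Bubeck et al. (2018), Brosse et al. (2017), Rolland et al. (2020), Lehec (2021), and Dang and Liang (2025). A projection answers a membership query, so membership algorithms also apply. These need $\tilde O(d^{5/2})$ queries when $D/r\le\sqrt d$ (see Liu et al., 2026). Vempala (2026) proved a nearly quadratic lower bound for sampling with membership queries. Such a bound does not transfer to stronger oracles. We know of no published polynomial lower bound for exact projections with bounded $D/r$, or for convex minimization queries with polynomial $D/r$.

**Sampling by optimization.** Convex optimization reduces to sampling through annealing (Kalai and Vempala, 2006). In the other direction, perturb-and-MAP methods minimize a random objective (Papandreou and Yuille, 2011). With a nonconvex Gumbel process as the perturbation, one optimization gives an exact sample (Maddison et al., 2014). Theorem 9 shows that convex perturbations cannot do this, even with many adaptive attempts. Ma et al. (2019) and Talwar (2019) separate the two tasks for nonconvex potentials.

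## 3 Preliminaries

### 3.1 Distances between distributions

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants, which may change between lines.

The total variation distance is $\|\mu-\mu'\|_{\rm TV}=\sup_S|\mu(S)-\mu'(S)|$, and $W_1\le W_2$ are the Wasserstein distances. If $\psi$ takes values in $[0,1]$ and is $L$-Lipschitz, then
$$
\mu(\psi)-\mu'(\psi)\le\min\{\|\mu-\mu'\|_{\rm TV},\ L\,W_1(\mu,\mu')\}.\tag{1}
$$

### 3.2 Oracles

**Definition 1.** The *minimization oracle* of $\Omega$ receives a convex function $\phi:\mathbb R^d\to\mathbb R$ and returns its minimizer over $\Omega$. If there are several, it returns the one of least norm. The *projection oracle* accepts only the functions $\phi(z)=\frac12|z-w|^2$, $w\in\mathbb R^d$.

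An algorithm with $T$ queries knows $d$, $r$ and $D$. Its objectives and its output are Borel functions of a random seed and of the earlier answers. Answers are exact real vectors, and computation is unrestricted. We denote the law of the output by $\hat\mu$, and the uniform law on $\Omega$ by $\mu^*$.

### 3.3 Gaussian polynomials and Wishart matrices

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. For a nonzero vector-valued polynomial $\Phi$, let $\gamma_\Phi$ be the probability measure proportional to $|\Phi|^2\gamma$.

**Lemma 2.** *If $\Phi$ has degree at most $m$, then $\mathbb E_\gamma|\nabla^j\Phi|^2\le m^j\,\mathbb E_\gamma|\Phi|^2$ for all $j$, and $W_2^2(\gamma_\Phi,\gamma)\le4m$.*

The first claim follows from the Hermite expansion. For the second, the inequalities of Talagrand (1996) and Gross (1975) bound $W_2^2$ by the relative Fisher information. The latter is at most $4\mathbb E_\gamma|\nabla\Phi|^2/\mathbb E_\gamma|\Phi|^2$.

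We also use the standard bounds for an $a\times b$ Gaussian matrix with $a\ge b$ (Davidson and Szarek, 2001). Its extreme singular values are $1$-Lipschitz functions of its entries, and their means lie in $[\sqrt a-\sqrt b,\sqrt a+\sqrt b]$.

**Lemma 3.** *Let $n\ge4$, and let $A\in\mathbb R^{n\times n}$ have density proportional to $\det(A)^2e^{-\|A\|_F^2/2}$. Let $s$ be its least singular value. Then $A$ has the singular values of an $(n+2)\times n$ standard Gaussian matrix, and*
$$
\mathbb E\|A^{-1}\|_F^2=n,\qquad \mathbb E\|A^{-1}\|_*^2\le Cn\log^2n,\qquad \mathbb Es^2\le C/n .
$$

## 4 Lower bound for projections

### 4.1 The hard bodies

Fix $\alpha\in(0,1/10]$ and $\rho\ge1$, and let $d$ be large in terms of $\alpha$. Put $n=\lfloor\alpha\sqrt d\rfloor$. Choose $\ell\in\{n^2,n^2+1\}$ so that $d=n+\ell+2k$ for an integer $k$. Write $z=(x,y)$, with $x=(x',x'')\in\mathbb R^n\times\mathbb R^\ell$ and $y\in\mathbb R^{2k}$. We split every vector of $\mathbb R^{n+\ell}$ in the same way.

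Let $\mathbb S$ be the space of matrices $\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$ with $N\in\mathbb R^{k\times k}$, under the Frobenius inner product. The hidden parameter $\theta=(A,H,U,G)$ has independent components:

- $A$ is as in Lemma 3;
- $H\in\mathbb R^{\ell\times n}$ and $U\in\mathbb R^{2k\times n}$ are standard Gaussian;
- $G_1,\dots,G_{n+\ell}$ are standard Gaussian in $\mathbb S$.

Put $G(w)=\sum_iw_iG_i$, $\|G\|=\max_{|w|=1}\|G(w)\|$ and $\sigma=1/(100\sqrt k)$. Define
$$
Mx=\Big(\frac{Ax'}{\sqrt n},\ x''+\frac{Hx'}{\sqrt\ell}\Big),\qquad S(x)=I+\sigma G(Mx).
$$
Let $\mathcal G$ be the event that
$$
\|A\|\le3\sqrt n,\quad\|H\|\le2\sqrt\ell,\quad\|U\|\le2\sqrt k,\quad\|G\|\le4\sqrt k,\quad \tfrac k2|w|\le\|G(w)\|_F\le2k|w|\ \ \text{for all }w .
$$
For $\theta\in\mathcal G$, set
$$
\Omega_\theta=\big\{(x,y):\ |x|\le1,\ \ y\in\rho\sigma Ux'+S(x)^{1/2}B(0,1)\big\}.\tag{2}
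$$
The matrices $U$ and $H$ will matter only in Section 5. Let $\mu_\theta$ be the uniform law on $\Omega_\theta$, and let $v$ be a unit right singular vector of $A$ for the singular value $s$.

**Lemma 4.** *We have $\mathbb P(\mathcal G)\to1$ as $d\to\infty$. On $\mathcal G$, the set $\Omega_\theta$ is a convex body, and its image under $(x,y)\mapsto\frac54(\rho x,y)$ lies between $B(0,1)$ and $B(0,2\rho)$. Moreover,*
$$
\mathbb E\big[1_{\mathcal G}\ \mu_\theta\big(|\langle x',v\rangle|<\alpha^3\big)\big]\le C\alpha^2 .
$$

Thus a true sample usually gives a value of at least $\alpha^3$ to the $1$-Lipschitz function
$$
\psi(z)=\frac{|\langle x',v\rangle|}{\max\{1,|x'|\}} .
$$
We will show that the output of an algorithm with few queries does not.

### 4.2 A regularized oracle

Exact answers may have singular laws, so we pass to an oracle whose answers have densities. Let $\phi$ be smooth with positive definite Hessian, and let $\epsilon>0$. With a multiplier $\lambda\in\mathbb R^{2k}$, define
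$$
\mathcal L(z,\lambda)=\phi(z)-\epsilon\sqrt{1-|x|^2}+\langle\lambda,\,y-\rho\sigma Ux'\rangle-\nu,\qquad \nu=\sqrt{\epsilon^2+\lambda^\top S(x)\lambda},
$$
on the open convex set $\{|x|<1,\ S(x)\succ I/2\}$. This makes sense for every $\theta$. Let $F=(\nabla_z\mathcal L,-\nabla_\lambda\mathcal L)$.

Put $g(\lambda)=(\lambda^\top G_i\lambda)_i$ and $\bar\lambda=\lambda/\nu$. Then $\nabla_x\nu=\sigma M^\top g(\lambda)/(2\nu)$ and $|\bar\lambda|^2\le2$. Differentiation gives $\nabla F=\left(\begin{smallmatrix}\Lambda&E^\top\\-E&R\end{smallmatrix}\right)$, where
$$
\Lambda=\nabla_z^2\big(\phi-\epsilon\sqrt{1-|x|^2}\big)+\frac{\nabla_z\nu\,\nabla_z\nu^\top}{\nu}\succ0,\qquad R=\frac S\nu-\frac{S\lambda\lambda^\top S}{\nu^3}\succ0,
$$
$$
E=\Big[-\sigma Z+\frac{S\lambda\,\nabla_x\nu^\top}{\nu^2},\ \ I\Big],\qquad Zh=\rho Uh'+G(Mh)\bar\lambda\quad(h\in\mathbb R^{n+\ell}).\tag{3}
$$
The symmetric part of $\nabla F$ is positive definite. Hence $F$ is a diffeomorphism onto its image, with Jacobian
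$$
\det\nabla F=\det R\cdot\det(\Lambda+E^\top R^{-1}E).\tag{4}
$$

The *regularized oracle* draws a fresh standard Gaussian vector $\zeta$ and returns $(z,\lambda)=F^{-1}(\epsilon\zeta)$. It *fails* if $\epsilon\zeta$ is outside the image of $F$. A *regularized algorithm* is a deterministic algorithm that uses this oracle, with fixed levels $\epsilon_1,\dots,\epsilon_T$ and objectives from a countable family.

**Lemma 5.** *On $\mathcal G$, the regularized oracle never fails. Conditionally on $\mathcal G$, the output of any deterministic algorithm with $T$ minimization queries to $\Omega_\theta$ is a limit in probability of outputs of regularized algorithms with $T$ queries. If the algorithm uses only projections, the regularized algorithms need only the objectives $\frac12|z-w|^2$. The same holds if ties are broken by any fixed Euclidean norm.*

It therefore suffices to prove bounds that are uniform over regularized algorithms.

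### 4.3 Relation between the transcript and the hidden direction

Fix a regularized algorithm, and let $\mathcal S\supset\mathcal G$ be the event that no query fails. Denote the answers by $(x_t,y_t,\lambda_t)$ and the output by $\hat z=(\hat x,\hat y)$. Let $J_t$ be the determinant (4) at the $t$-th answer, and let $J=\prod_tJ_t$. By a change of variables, on $\mathcal S$ the parameter and the transcript have joint density
$$
\operatorname{prior}(\theta)\cdot\prod_{t=1}^T1_{\{|x_t|<1,\ S(x_t)\succ I/2\}}\ \varphi_{\epsilon_t}\big(F_t(x_t,y_t,\lambda_t)\big)\cdot J,\tag{5}
$$
where $\varphi_\epsilon$ is the density of $\mathcal N(0,\epsilon^2I)$. The determinant enters as in the Kac–Rice formula (Azaïs and Wschebor, 2009).

Write $g_t=g(\lambda_t)$. The middle product in (5), the matrices $\Lambda_t$ and $R_t$, and all terms of $E_t$ other than $Z_t$ depend on $\theta$ only through
$$
Ux_t',\qquad U^\top\lambda_t,\qquad G(Mx_t),\qquad M^\top g_t\qquad(t\le T).\tag{6}
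$$

We condition on more than (6), in two stages. The transcript determines the following objects:

- the orthogonal projection $P$ of $\mathbb R^n$ onto $\{x_1',\dots,x_T',\hat x'\}^\perp$;
- the orthogonal projection $\Pi$ of $\mathbb R^{2k}$ onto $\{\lambda_1,\dots,\lambda_T\}^\perp$;
- the subspace $\mathcal M=\{N\in\mathbb S:\lambda_t^\top N\lambda_t=0\text{ for all }t\}$.

First reveal $A(I-P)$, $H(I-P)$, and the components of the $G_i$ orthogonal to $\mathcal M$. This fixes every $Mx_t$ and $g_t$. Let $Q$ project $\mathbb R^n$ onto the orthogonal complement of the range of $A(I-P)$ and of the vectors $g_t'$. Let $Q'$ project $\mathbb R^\ell$ onto the orthogonal complement of the vectors $(Mx_t)''$ and $g_t''$. Then
$$
\operatorname{rank}Q\ge n-2T-1,\qquad\operatorname{rank}Q'\ge\ell-2T,\qquad QA=QAP.\tag{7}
$$
Put $\mathcal W=\operatorname{range}Q\times\operatorname{range}Q'$. For $w\in\mathcal W$ we have $\lambda_t^\top G(w)\lambda_t=\langle w,g_t\rangle=0$, so $G(w)\in\mathcal M$.

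Now reveal all remaining components of $\theta$, except for the four *free blocks*
$$
QAP,\qquad Q'HP,\qquad\Pi UP,\qquad G|_{\mathcal W}:\mathcal W\to\mathcal M .
$$
Let $\mathcal F$ denote the transcript together with everything revealed. It determines (6).

If $\theta$ were standard Gaussian and the transcript were fixed, the free blocks would be independent standard Gaussians given the revealed components. Hence (5) gives the posterior:
$$
\text{given }\mathcal F,\text{ the free blocks have law proportional to }\det(A)^2\,J\,\mathrm d\gamma.\tag{8}
$$
Here $J$ is a positive polynomial that depends on the free blocks only through $Z_1,\dots,Z_T$.

Set
$$
X=QA^{-\top}P,\qquad\mathcal D=\mathbb E[\partial_X\log J\mid\mathcal F],
$$
where $\partial_X$ is the derivative with respect to $A$ in the direction $X$.

**Lemma 6 (transcript–direction inequality).** *Every regularized algorithm with $T\ge1$ queries satisfies*
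$$
\big(\mathbb E[1_{\mathcal G}\psi(\hat z)]\big)^2\le C\Big(\mathbb P(\mathcal G^c)+\frac{T+\mathbb E[1_{\mathcal S}|\mathcal D|]}{n}\Big).
$$

The term $T/n$ accounts for ordinary matrix–vector products. The term $\mathcal D$ accounts for the additional power of solving a convex program.

### 4.4 Query complexity with projections

**Theorem 7 (projection complexity).** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $d$. For every randomized algorithm that makes*
$$
T\le c_\delta\frac{\sqrt d}{\log d}
$$
*projection queries, there is a convex body $B(0,1)\subset\Omega\subset B(0,2)$ for which*
$$
\|\hat\mu-\mu^*\|_{\rm TV}\ge1-\delta\qquad\text{and}\qquad W_2(\hat\mu,\mu^*)\ge W_1(\hat\mu,\mu^*)\ge c_\delta .
$$

**Langevin algorithms.** These instances satisfy the assumptions of Brosse et al. (2017) and Rolland et al. (2020), with $f=0$, $r=1$ and $D=2$. No choice of schedule, momentum, integrator or Metropolis correction can bring the dimension exponent below $1/2$ in that setting.

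**Well-conditioned potentials.** The proof also covers the target proportional to $e^{-|z|^2/2}1_\Omega$. So adding a constraint with $D/r=2$ destroys the $d^{o(1)}$ complexity of unconstrained sampling, even at condition number one. This target is a single call to the restricted Gaussian oracle of Lee et al. (2021), which serves as the sampling counterpart of a proximal step (Liu and Chewi, 2026).

| Literature | Oracle | $D/r$ | Queries |
|---|---|---|---|
| Brosse et al. (2017) | projection | $O(1)$ | at most $d^5$ |
| Rolland et al. (2020) | projection | $O(1)$ | at most $d^{3.5}$ |
| see Liu et al. (2026) | membership | $\le\sqrt d$ | at most $d^{2.5}$ |
| Vempala (2026) | membership | $O(d)$ | at least $d^2$ |
| Theorem 7 | projection | $2$ | at least $d^{1/2}$ |
| Theorem 9 | any convex objective | $2$ | at least $d^{1/4}$ |
| Theorem 9 | any convex objective | $d^{1/4}$ | at least $d^{1/2}$ |

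*Table 1. Queries for one uniform sample at constant total variation error, up to logarithmic factors.*

## 5 Lower bound for arbitrary convex objectives

For a projection, $\Lambda$ is known well enough to bound the derivative of each $\log J_t$ pointwise. A general objective can make $\Lambda$ arbitrarily ill-conditioned, and no such bound is available. We average over the free blocks instead.

### 5.1 Products of quadratics under the Gaussian measure

Whatever the objective, $J_t$ is a positive quadratic function of each column of $Z_t$. The next lemma bounds the sensitivities of the individual factors in a product of such quadratics.

**Lemma 8.** *Let $p_t(u)=p_t(0)+K_tu$, $1\le t\le T$, be affine vector-valued maps that vanish nowhere. Let $\Phi=p_1\otimes\dots\otimes p_T$, and define*
$$
\Gamma(u)=\max_{|e|=1}\sum_t\frac{|K_te|}{|p_t(u)|},\qquad\Upsilon(u)=\sum_t\frac{\|K_t\|_F^2}{|p_t(u)|^2}.
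$$
*Then $\mathbb E_{\gamma_\Phi}[\Gamma^2+\Upsilon]\le CT\log^2(2T)$, in every dimension.*

Lemma 2 controls the gradient of the whole product, in which different factors may cancel. Lemma 8 controls the sum of their absolute values, and loses only logarithms.

### 5.2 Query complexity with convex minimization

**Theorem 9 (minimization complexity).** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $d$ and all $D\ge2$. For every randomized algorithm that makes*
$$
T\le c_\delta\min\Big\{\frac{\sqrt d}{\log^3d},\ \frac{D\,d^{1/4}}{\log^{3/2}d}\Big\}
$$
*minimization queries, there is a convex body $B(0,1)\subset\Omega\subset B(0,D)$ for which*
$$
\|\hat\mu-\mu^*\|_{\rm TV}\ge1-\delta\qquad\text{and}\qquad W_2(\hat\mu,\mu^*)\ge W_1(\hat\mu,\mu^*)\ge c_\delta D .
$$

**The two masks.** The matrix $U$ translates the slices. This leaves their volumes unchanged, but adds Gaussian noise to the $x'$-columns of $Z_t$. The algorithm can remove that noise along the multipliers $\lambda_t$, since it learns $U^\top\lambda_t$. Up to $T^2$ directions of $\mathcal M$ are then exposed. The matrix $H$ masks these directions, which is why $\ell$ is of order $n^2$.

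**Scope.** The theorem covers linear optimization, projections in adaptively chosen norms, and perturb-and-MAP with convex perturbations. For $D=d^{1/4}$, the bodies are well rounded in the usual sense $D/r\le\sqrt d$, and the bound is $c_\delta\sqrt d/\log^3d$.

## 6 Conclusion

One sample from a well-rounded convex body can cost nearly $\sqrt d$ exact convex programs over that body, however the objectives are chosen. For projections, this holds within a factor two of the Euclidean ball.

We have not proved a matching upper bound, so the optimal exponent may exceed $1/2$. We also do not know whether the bound for general objectives reaches $\sqrt d$ when $D/r$ is constant.

## References

- Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
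- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Brosse, N., Durmus, A., Moulines, É., and Pereyra, M. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.
- Bubeck, S., Eldan, R., and Lehec, J. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*, 2018.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- Dang, T. and Liang, J. Oracle-based uniform sampling from convex bodies. Preprint, 2025.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
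- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Kalai, A. T. and Vempala, S. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- Lehec, J. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695, 2021.
- Liu, L. and Chewi, S. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
- Liu, Y. P., Peng, R., Stepin, A., and Tang, C. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.
- Ma, Y.-A., Chen, Y., Jin, C., Flammarion, N., and Jordan, M. I. Sampling can be faster than optimization. *PNAS*, 2019.
- Maddison, C. J., Tarlow, D., and Minka, T. A\* sampling. *NeurIPS*, 2014.
- Muirhead, R. J. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
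- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- Papandreou, G. and Yuille, A. Perturb-and-MAP random fields. *ICCV*, 2011.
- Rolland, P., Eftekhari, A., Kavis, A., and Cevher, V. Double-loop unadjusted Langevin algorithm. *ICML*, 2020.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- Talwar, K. Computational separations between sampling and optimization. arXiv:1911.02074, 2019.
- Vempala, S. S. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
- Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A Proof of Lemma 3

We use three Wishart facts (Muirhead, 1982). Let $Y$ be an $a\times b$ standard Gaussian matrix with $a\ge b$, and let $W=Y^\top Y$.

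- The density of $W$ is proportional to $\det(W)^{(a-b-1)/2}e^{-\operatorname{tr}W/2}$.
- For a fixed unit vector $e$, the variable $1/(e^\top W^{-1}e)$ has law $\chi^2_{a-b+1}$.
- Consequently, $\mathbb E\operatorname{tr}W^{-1}=b/(a-b-1)$ if $a\ge b+2$.

The factor $\det(A)^2$ adds two degrees of freedom to $A^\top A$. We may thus replace $A$ by $Y$ with $a=n+2$ and $b=n$. This gives $\mathbb E\|A^{-1}\|_F^2=n$.

Let $s=s_1\le\dots\le s_n$ be the singular values. Delete $j$ columns of $Y$. By interlacing and the third fact, $i\,\mathbb Es_{i+j}^{-2}\le(n-j)/(j+1)$ for $i\le n-j$. Taking $i=\lceil m/2\rceil$ and $j=\lfloor m/2\rfloor$ gives $\mathbb Es_m^{-2}\le4n/m^2$. Minkowski's inequality yields $(\mathbb E\|A^{-1}\|_*^2)^{1/2}\le2\sqrt n(1+\log n)$.

Finally, write $Y=[y,Y']$, and let $\beta$ be the least-squares coefficient of $y$ on $Y'$. The test vector $(1,-\beta)$ gives $s^2\le|y-Y'\beta|^2/|\beta|^2$. The numerator has law $\chi^2_3$ and is independent of $\beta$. Given $Y'$, the vector $\beta$ is centered Gaussian with covariance $(Y'^\top Y')^{-1}$. By the second fact, $|\beta|^2$ is distributed as a ratio $\chi^2_{n-1}/\chi^2_4$ of independent variables. Hence $\mathbb Es^2\le12/(n-3)$. ∎

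## B Proof of Lemma 4

**The event.** We have $n+\ell\le k$. The Sudakov–Fernique comparison for a Gaussian tensor of order three gives $\mathbb E\|G\|\le2\sqrt k+\sqrt{n+\ell}\le3\sqrt k$. The other conditions concern extreme singular values of Gaussian matrices. For the last one, the matrix has size $k^2\times(n+\ell)$. Gaussian concentration gives $\mathbb P(\mathcal G)\to1$, and also
$$
\mathbb E\|G\|^2\le Ck,\qquad\mathbb E\|A\|^2\le Cn.\tag{9}
$$

**The geometry.** On $\mathcal G$ we have $\|M\|\le4$ and $\|\sigma U\|\le0.02$. For $|x|\le1$ it follows that $\|S(x)-I\|\le0.16$. The semi-axes of every slice therefore lie in $[0.91,1.08]$. Hence the image of $\Omega_\theta$ under $(x,y)\mapsto(\rho x,y)$ contains $B(0,0.8)$ and lies in $B(0,1.6\rho)$. Convexity follows from the joint convexity of $(u,S)\mapsto u^\top S^{-1}u$.

**The marginal.** Under $\mu_\theta$, the variable $x$ has density $p\propto e^{-V}$ on the unit ball, where $V=-\frac12\log\det S$. The spectrum of a matrix in $\mathbb S$ is symmetric about zero, so $V$ is even and $x$ is centered. Also
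$$
\nabla^2V[h,h]=\tfrac12\sigma^2\|S^{-1/2}G(Mh)S^{-1/2}\|_F^2\in\big[ck|Mh|^2,\ Ck|Mh|^2\big].\tag{10}
$$
The inequality of Brascamp and Lieb (1976) bounds the covariance by the inverse of a lower bound on the Hessian. It gives
$$
\mu_\theta(|x|^2)\le \frac Ck\|M^{-1}\|_F^2\le\frac Ck\big(5n\|A^{-1}\|_F^2+\ell\big).
$$
By Lemma 3 and Markov's inequality, $\mathbb E[1_{\mathcal G}\,\mu_\theta(|x|>1/2)]\le Cn^2/k\le C\alpha^2$.

Let $\tau=\alpha^3$ and $\Sigma=\{|x|\le1/2,\ |\langle x',v\rangle|<\tau\}$. Put $h=(v,-Hv/\sqrt\ell)$, so that $|h|\le3$ and $|Mh|^2=s^2/n$. Let $t_0=\min\{1/6,\ \sqrt{n/k}/s\}$.

For $x\in\Sigma$ and $|t|\le t_0$, both points $x\pm th$ are in the unit ball. By (10) and the arithmetic–geometric mean inequality,
$$
p(x+th)+p(x-th)\ge c\,p(x).
$$
The sets $\Sigma+2j\tau h$, for integers $|j|\le t_0/(2\tau)$, are disjoint. Summing their masses gives $\mu_\theta(\Sigma)\le C\tau/t_0$. By Lemma 3, $\mathbb E[1/t_0]\le6+C\sqrt k/n\le C/\alpha$. Thus $\mathbb E[1_{\mathcal G}\mu_\theta(\Sigma)]\le C\alpha^2$. ∎

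## C Proof of Lemma 5

**One query.** Fix $\theta\in\mathcal G$. Write $\zeta=(\zeta_z,\zeta_\lambda)$ and $u=y+\epsilon\zeta_\lambda-\rho\sigma Ux'$. If $u^\top S^{-1}u<1$, then $\langle\lambda,u\rangle-\nu$ has a unique maximizer in $\lambda$, with value $-\epsilon\sqrt{1-u^\top S^{-1}u}$. Consider the continuous convex function
$$
\Psi(z)=\phi(z)-\epsilon\langle\zeta_z,z\rangle-\epsilon\sqrt{1-|x|^2}-\epsilon\sqrt{1-u^\top S(x)^{-1}u}
$$
on the compact set $\Omega_\theta-(0,\epsilon\zeta_\lambda)$.

Both radicands are concave and equal $1$ at the point $(0,-\epsilon\zeta_\lambda)$. At a boundary point one of them vanishes, so the derivative of $\Psi$ toward that point is $-\infty$. The minimizer of $\Psi$ is therefore interior. Together with the maximizing $\lambda$, it solves $F(z,\lambda)=\epsilon\zeta$. So the oracle does not fail. As $\epsilon\to0$ with $\zeta$ fixed, $z$ converges to the unique minimizer of $\phi$ on $\Omega_\theta$.

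**Several queries.** Work conditionally on $\mathcal G$. Call a random vector *$t$-computable* if it is a limit in probability of outputs of regularized algorithms with $t$ queries. This class is closed under limits in probability. It is also closed under Borel maps. Indeed, it is closed under continuous maps, and every Borel map is a limit in measure of continuous ones.

Suppose that the list $\mathbf z$ of the first $t$ exact answers is $t$-computable. Let $\phi$ be the next objective, and let $\chi$ be the squared norm used to break ties. Fix a ball containing every $\Omega_\theta$. Fix also a countable family $(\phi^{(i)})$ of smooth functions with positive definite Hessians that approximates every finite convex function uniformly on this ball.

For $\beta>0$, let $i(\mathbf z)$ be the first index with $|\phi^{(i)}-\phi-\beta\chi|\le\beta^2$ on the ball. Let $z^\beta$ minimize $\phi^{(i(\mathbf z))}$ on $\Omega_\theta$, and let $z^*$ be the exact answer. Then
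$$
\phi(z^\beta)+\beta\chi(z^\beta)\le\phi(z^*)+\beta\chi(z^*)+2\beta^2 .
$$
Hence $\phi(z^\beta)\to\phi(z^*)$ and $\chi(z^\beta)\le\chi(z^*)+2\beta$, which forces $z^\beta\to z^*$ as $\beta\to0$. For projection queries, use instead the family $\frac12|z-w|^2$ with $w\in\mathbb Q^d$, and take $w$ within $\beta$ of the queried point.

For fixed $\beta$, the pair $(\mathbf z,i(\mathbf z))$ is $t$-computable. By rounding the last coordinate, a regularized algorithm obtains $i(\mathbf z)$ exactly and $\mathbf z$ approximately, with probability as close to one as desired. One more query, with a small enough $\epsilon_{t+1}$, approximates $z^\beta$. Thus $(\mathbf z,z^*)$ is $(t+1)$-computable. Induct on $t$, and apply the Borel map that produces the output. ∎

## D Proof of Lemma 6

Condition on $\mathcal F$, and regard $X=QA^{-\top}P$ as a vector field on the free block $QAP$. Use orthonormal bases adapted to $Q$ and $P$. Since $\partial(A^{-1})_{ji}/\partial A_{ij}=-((A^{-1})_{ji})^2$, we have
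$$
\operatorname{div}X=-\|X\|_F^2,\qquad\partial_X\log\det(A)^2=2\|X\|_F^2 .
$$
By (7), $PA^\top Q=A^\top Q$. Hence
$$
\langle A,X\rangle=\operatorname{tr}(PA^\top QA^{-\top})=\operatorname{tr}(A^\top QA^{-\top})=\operatorname{rank}Q .
$$
The field $\det(A)^2JX$ is polynomial, so Gaussian integration by parts applies under (8). It gives
$$
\mathbb E\big[\|X\|_F^2\mid\mathcal F\big]=\operatorname{rank}Q-\mathcal D .
$$

Put $\Delta=\|A^{-\top}(I-P)\|_F^2$, so that $\Delta\le\|A^{-1}\|_F^2-\|X\|_F^2$. By Lemma 3 and (7),
$$
\mathbb E[1_{\mathcal S}\Delta]\le n-(n-2T-1)\mathbb P(\mathcal S)+\mathbb E[1_{\mathcal S}|\mathcal D|]\le n\,\mathbb P(\mathcal G^c)+2T+1+\mathbb E[1_{\mathcal S}|\mathcal D|].
$$
The singular value decomposition of $A$ gives $\Delta\ge|(I-P)v|^2/s^2$. Since $P\hat x'=0$, we obtain
$$
\psi(\hat z)\le|(I-P)v|\le s\sqrt\Delta .
$$
The lemma follows from the Cauchy–Schwarz inequality and $\mathbb Es^2\le C/n$. ∎

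## E Proof of Theorem 7

Take $\rho=1$. Projections onto $\frac54\Omega_\theta$ and onto $\Omega_\theta$ are equivalent.

**Bounding $\mathcal D$.** Drop the index $t$, and put $\Sigma=R+E\Lambda^{-1}E^\top$. The matrices $\Lambda$ and $R$ are constant in the direction $X$. By (4),
$$
\partial_X\log J_t=2\operatorname{tr}(E^\dagger\,\partial_XE),\qquad E^\dagger=(\Lambda+E^\top R^{-1}E)^{-1}E^\top R^{-1}=\Lambda^{-1}E^\top\Sigma^{-1}.
$$
For a projection objective, $\Lambda\succeq I$ is block diagonal, and its $y$-block is $I$. The $y$-block of $E$ is also $I$, so $\Sigma\succeq I$. Therefore
$$
\|E^\dagger\|\le\|\Lambda^{-1/2}\|\,\|\Lambda^{-1/2}E^\top\Sigma^{-1/2}\|\,\|\Sigma^{-1/2}\|\le1 .
$$
By (3), $\|\partial_XE\|_*\le\sqrt2\,\sigma\|G\|\,\|X\|_*/\sqrt n$, and $\|X\|_*\le\|A^{-1}\|_*$. Sum over $t$, and use (9) and Lemma 3:
$$
\mathbb E[1_{\mathcal S}|\mathcal D|]\le CT\log n.\tag{11}
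$$

**Conclusion.** Choose $\alpha$ so that the bound in Lemma 4 is at most $\delta/3$, and put $\tau=\alpha^3$. If $c_\delta$ is small and $d$ is large, Lemma 6 and (11) give
$$
\mathbb E[1_{\mathcal G}\psi(\hat z)]\le\delta\tau/3\tag{12}
$$
for all regularized algorithms with projection objectives. Since $\psi$ is bounded and continuous, Lemma 5 extends (12) to exact deterministic algorithms. Averaging over the seed extends it to randomized ones.

Let $\psi_\tau=\min\{1,\psi/\tau\}$. By Lemma 4 and (12),
$$
\mathbb E\big[1_{\mathcal G}\big(\mu_\theta(1-\psi_\tau)+\hat\mu(\psi_\tau)\big)\big]\le2\delta/3 .
$$
For large $d$ we have $\mathbb P(\mathcal G)\ge2/3$. So some $\theta\in\mathcal G$ satisfies $\mu_\theta(1-\psi_\tau)+\hat\mu(\psi_\tau)\le\delta$. Now (1) gives both claims for $\Omega=\frac54\Omega_\theta$.

The standard Gaussian law restricted to $\Omega\subset B(0,2)$ is at most $e^2\mu^*$. Replacing $\delta$ by $\delta/e^2$ proves the same statement for that target. ∎

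## F Proof of Lemma 8

Expectations and $L^2$ norms are taken under $\gamma_\Phi$.

**The bound on $\Gamma$.** For $r>0$, put
$$
\Theta_r(u)=\sum_{j\ge0}\frac{r^j\,|\nabla^j\Phi(u)|}{j!\,|\Phi(u)|}.
$$
By Lemma 2, $\|\Theta_r\|_{L^2}\le\exp(r\sqrt T)$.

Fix $u$ and a unit vector $e$. The polynomial $|p_t(u+\xi e)|^2/|p_t(u)|^2$ in the real variable $\xi$ is positive and has degree at most two. It thus equals $(1-\xi\omega_t)(1-\xi\bar\omega_t)$, with $|\omega_t|=|K_te|/|p_t(u)|$.

The product of these polynomials is $\sum_i\Phi_i(u+\xi e)^2/|\Phi(u)|^2$. By Taylor's formula, its modulus is at most $\Theta_r(u)^2$ on the complex circle $|\xi|=r$. Jensen's formula gives
$$
\prod_t\max\{1,r|\omega_t|\}\le\Theta_r(u).
$$
So the $j$-th largest of the numbers $|\omega_t|$ is at most $\Theta_r(u)^{1/j}/r$, whatever $e$ is. Take $r=j/\sqrt T$ and sum over $j$:
$$
\Gamma\le\sum_{j=1}^T\frac{\sqrt T}{j}\,\Theta_{j/\sqrt T}^{1/j}.
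$$
By concavity, $\|\Theta_{j/\sqrt T}^{1/j}\|_{L^2}\le\|\Theta_{j/\sqrt T}\|_{L^2}^{1/j}\le3$. Hence $\|\Gamma\|_{L^2}\le3\sqrt T(1+\log T)$.

**The bound on $\Upsilon$.** Let $J=|\Phi|^2$ and $a_t=\nabla\log|p_t|^2=2K_t^\top p_t/|p_t|^2$. Every signed sum of the $a_t$ has norm at most $2\Gamma$. In particular $|\nabla\log J|\le2\Gamma$, and averaging over signs gives $\sum_t|a_t|^2\le4\Gamma^2$. Therefore
$$
\frac{\operatorname{tr}\nabla^2J}{J}\ge\operatorname{tr}\nabla^2\log J=2\Upsilon-\sum_t|a_t|^2\ge2\Upsilon-4\Gamma^2 .
$$
Gaussian integration by parts yields
$$
2\,\mathbb E\Upsilon\le4\,\mathbb E\Gamma^2+\mathbb E\langle u,\nabla\log J\rangle .
$$
By Lemma 2, we can couple $u$ with a standard Gaussian vector $\zeta$ so that $\mathbb E|u-\zeta|^2\le4T$. Then $\mathbb E\langle u-\zeta,\nabla\log J\rangle\le4\sqrt T\|\Gamma\|_{L^2}$. By Cauchy–Schwarz,
$$
\sum_t\mathbb E\langle\zeta,a_t\rangle\le2\sum_t\mathbb E\frac{|K_t\zeta|}{|p_t(u)|}\le2\sum_t\|K_t\|_F\big(\mathbb E|p_t|^{-2}\big)^{1/2}\le T+\mathbb E\Upsilon .
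$$
The mean $\mathbb E\Upsilon$ is finite because $J\Upsilon$ is a polynomial. We conclude that $\mathbb E\Upsilon\le4\mathbb E\Gamma^2+4\sqrt T\|\Gamma\|_{L^2}+T$. ∎

## G Proof of Theorem 9

Take $\rho=D/2$, and let $\Omega$ be the image of $\Omega_\theta$ in Lemma 4. A query to $\Omega$ is a query to $\Omega_\theta$ with ties broken by another fixed Euclidean norm. So Lemma 5 applies.

We may assume $1\le T\le n/10$. Put $\kappa=T\log^2(2T)$, and write $\mathbb E'$ for expectation given $\mathcal F$ and $A$. We identify $q\in\mathbb R^n$ with $(q,0)\in\mathbb R^{n+\ell}$.

**Step 1: reduction to second derivatives.** Regard $J$ as a polynomial in $(Z_1,\dots,Z_T)$. For $N\in\mathcal M$ and $q\in\operatorname{range}P$, let $\partial_{N,q}$ be the derivative in the direction $(N\bar\lambda_tq^\top)_{t\le T}$. With an orthonormal basis $(N_i)$ of $\mathcal M$, define a symmetric bilinear form on $\operatorname{range}P$ by
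$$
\mathcal B(q,\tilde q)=\mathbb E'\Big[\frac1J\sum_i\partial_{N_i,q}\,\partial_{N_i,\tilde q}J\Big].
$$

Let $a\in\operatorname{range}Q$ and $q\in\operatorname{range}P$ be unit vectors. By (3), the derivative of $J$ with respect to $A$ in the direction $aq^\top$ is $n^{-1/2}\partial_{G(a),q}J$.

The matrix $G(a)$ is a free variable in $\mathcal M$. Moving it by $N$ moves $Z_t$ by $n^{-1/2}N\bar\lambda_t(A^\top a)^\top$, and $A^\top a\in\operatorname{range}P$ by (7). Integration by parts in $G(a)$ under (8) gives
$$
\mathbb E'[\partial_{aq^\top}\log J]=\frac1n\,\mathcal B(q,A^\top a).
$$
Apply this to each term in the singular value decomposition of $X$. Since $\mathcal B$ is symmetric,
$$
\big|\mathbb E'[\partial_X\log J]\big|\le\frac{\|A\|\,\|A^{-1}\|_*}{n}\ \max_{|q|=1}|\mathcal B(q,q)|.\tag{13}
$$
From now on, fix a unit vector $q\in\operatorname{range}P$.

**Step 2: a positive form that dominates the second derivatives.** By (4) and the Cauchy–Binet formula, $J_t=|p_t(Z_t)|^2$. Here $p_t$ is $\sqrt{\det R_t}$ times the vector of maximal minors of
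$$
\begin{pmatrix}\Lambda_t^{1/2}\\R_t^{-1/2}E_t\end{pmatrix}.
$$
The polynomial $p_t$ never vanishes. It has degree at most $j$ along any line whose direction has rank at most $j$. In particular,
$$
p_t(Z_t+bq^\top)=p_t(Z_t)+L_tb\qquad(b\in\mathbb R^{2k})
$$
for a linear map $L_t$.

Let $\Phi=p_1\otimes\dots\otimes p_T$. For $N\in\mathcal M$, let $\Phi_t(N)$ be this product with the $t$-th factor replaced by $L_tN\bar\lambda_t$. Define a positive semidefinite operator $\mathcal R$ on $\mathcal M$ by
$$
\langle N,\mathcal RN\rangle=\frac1J\Big(\Big|\sum_t\Phi_t(N)\Big|^2+\sum_t|\Phi_t(N)|^2\Big).\tag{14}
$$
Put $\beta_t=\langle p_t,L_tN\bar\lambda_t\rangle/J_t$ and $m_t=|L_tN\bar\lambda_t|^2/J_t\ge\beta_t^2$. Expanding gives
$$
\langle N,\mathcal RN\rangle=\Big(\sum_t\beta_t\Big)^2+\sum_t(2m_t-\beta_t^2),\qquad
\frac{\partial_{N,q}^2J}{J}=4\Big(\sum_t\beta_t\Big)^2+\sum_t(2m_t-4\beta_t^2).\tag{15}
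$$
The second expression is at most four times the first in absolute value. Hence
$$
|\mathcal B(q,q)|\le4\,\mathbb E'\operatorname{tr}\mathcal R.\tag{16}
$$

**Step 3: splitting $\mathcal M$.** Write $\mathcal M=\mathcal K\oplus\mathcal M_0\oplus\mathcal M_1$ as an orthogonal sum, where
$$
\mathcal K=\{N\in\mathbb S:N\lambda_t=0\text{ for all }t\},\qquad\mathcal K\oplus\mathcal M_0=\{N\in\mathbb S:\lambda_{t'}^\top N\lambda_t=0\text{ for all }t,t'\}.
$$
The operator $\mathcal R$ vanishes on $\mathcal K$. Let $\operatorname{tr}_0\mathcal R$ and $\operatorname{tr}_1\mathcal R$ be the traces of its compressions to $\mathcal M_0$ and $\mathcal M_1$. We need three facts.

(a) If $N\in\mathcal M_0$, then $N\bar\lambda_t\in\operatorname{range}\Pi$ for all $t$.

(b) Every $N\in\mathcal M_0$ has rank at most $4T$. Indeed, $N\perp\mathcal K$, so $N$ is the projection onto $\mathbb S$ of a matrix $\sum_tb_t\lambda_t^\top$.

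(c) The space $\mathcal M_1$ lies in the span of the projections onto $\mathbb S$ of the matrices $\lambda_{t'}\lambda_t^\top$. So $\dim\mathcal M_1\le T^2$. Moreover, all matrices in $\mathcal M_1$ have their ranges in one space of dimension at most $2T$, spanned by the upper and lower halves of the $\lambda_t$.

**Step 4: the mask $U$.** Fix all variables except $u=\Pi Uq$. Moving $u$ by $b$ moves every $Z_t$ by $\rho bq^\top$. By (8), Lemma 8 applies to the conditional law of $u$, with $K_t=\rho L_t\Pi$.

Let $\eta_t=\Pi L_t^\top p_t/J_t$ and $Y=\sum_t\eta_t\bar\lambda_t^\top$. For $N\in\mathcal M_0$, fact (a) gives $\sum_t\beta_t=\langle N,Y\rangle$. By (15), Bessel's inequality and $|\bar\lambda_t|^2\le2$,
$$
\operatorname{tr}_0\mathcal R\le\|Y\|_F^2+4\sum_t\frac{\|L_t\Pi\|_F^2}{J_t}=\|Y\|_F^2+\frac{4\Upsilon}{\rho^2}.
$$
We bound $Y$ by the Gaussian argument behind the little Grothendieck inequality. If $\|W\|_F=1$ and $\zeta$ is a standard Gaussian vector, then
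$$
\langle Y,W\rangle\le\sqrt2\sum_t|W^\top\eta_t|=\sqrt\pi\ \mathbb E_\zeta\sum_t|\langle\eta_t,W\zeta\rangle|\le\frac{\sqrt\pi\,\Gamma}{\rho}\,\mathbb E_\zeta|W\zeta|\le\frac{\sqrt\pi\,\Gamma}{\rho}.
$$
Lemma 8 now gives, for every value of the other variables,
$$
\mathbb E_u\operatorname{tr}_0\mathcal R\le C\kappa/\rho^2.\tag{17}
$$

**Step 5: the mask $H$.** Let $\Xi:\operatorname{range}Q'\to\mathcal M$ be the map $b\mapsto G((0,b))$. Fix all variables except $u=Q'Hq$. Moving $u$ by $b$ moves $Z_t$ by $\ell^{-1/2}(\Xi b)\bar\lambda_tq^\top$. So Lemma 8 applies with $K_tb=\ell^{-1/2}L_t(\Xi b)\bar\lambda_t$. For these maps, (15) gives $\|\mathcal R^{1/2}\Xi\|_F^2\le\ell(\Gamma^2+2\Upsilon)$. Hence
$$
\mathbb E'\|\mathcal R^{1/2}\Xi\|_F^2\le C\ell\kappa.\tag{18}
$$

Let $\Xi_0$ and $\Xi_1$ be the components of $\Xi$ in $\mathcal M_0$ and $\mathcal M_1$. By (b), $\|N\|_*\le2\sqrt T\|N\|_F$ on $\mathcal M_0$. Duality gives $\|\Xi_0\|\le2\sqrt T\|G\|$.

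We may assume $\mathcal M_1\ne\{0\}$, since otherwise $\operatorname{tr}_1\mathcal R=0$. Let $\varsigma$ be the least singular value of $\Xi_1^\top$. Since $\mathcal R^{1/2}\Xi_1=\mathcal R^{1/2}\Xi-\mathcal R^{1/2}\Xi_0$,
$$
\varsigma^2\operatorname{tr}_1\mathcal R\le\|\mathcal R^{1/2}\Xi_1\|_F^2\le2\|\mathcal R^{1/2}\Xi\|_F^2+8T\|G\|^2\operatorname{tr}_0\mathcal R .
$$
The bound (17) holds with $G$ fixed. Combining it with (18), we get
$$
\mathbb E'[\varsigma^2\operatorname{tr}_1\mathcal R]\le C\kappa\Big(\ell+\frac{T\,\mathbb E'\|G\|^2}{\rho^2}\Big).\tag{19}
$$

**Step 6: removing $\varsigma$.** Fix all variables except $\Xi_1$. This is a free matrix with at most $T^2$ rows and at least $\ell-2T$ columns. By (c), moving it changes each $Z_t$ by a matrix of rank at most $2T$. So $p_t$ and $L_t$ have degree at most $2T$ in $\Xi_1$.

By (14), $J\operatorname{tr}_1\mathcal R=|\tilde\Phi|^2$ for a vector-valued polynomial $\tilde\Phi$ of degree at most $2T^2$ in $\Xi_1$. If $\tilde\Phi\ne0$, then Lemma 2 and the Lipschitz property of $\varsigma$ give
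$$
\mathbb E_{\gamma_{\tilde\Phi}}\varsigma\ge\mathbb E_\gamma\varsigma-\sqrt8\,T\ge\sqrt{\ell-2T}-4T\ge n/2 .
$$
In all cases, then,
$$
\mathbb E_\gamma[\varsigma^2J\operatorname{tr}_1\mathcal R]\ge\frac{n^2}{4}\,\mathbb E_\gamma[J\operatorname{tr}_1\mathcal R].
$$
Integrating over the other variables gives $\mathbb E'[\varsigma^2\operatorname{tr}_1\mathcal R]\ge\frac{n^2}4\mathbb E'\operatorname{tr}_1\mathcal R$. Together with (16), (17) and (19), this yields
$$
|\mathcal B(q,q)|\le C\kappa\Big(1+\frac{T\,\mathbb E'\|G\|^2}{\rho^2n^2}\Big).
$$

**Step 7: conclusion.** Insert the last bound into (13) and take expectations. Under the prior, $A$ and $G$ are independent. By (9) and Lemma 3, $\mathbb E[\|A\|\,\|A^{-1}\|_*]\le Cn\log n$ and $\mathbb E\|G\|^2\le Cn^2/\alpha^2$. Therefore
$$
\mathbb E[1_{\mathcal S}|\mathcal D|]\le C\,T\log^3d\,\Big(1+\frac{T}{\alpha^2\rho^2}\Big).
$$

Choose $\alpha$ and $\tau$ as in Appendix E. Under the hypothesis on $T$, the right side is at most $Cc_\delta\,n/\alpha^3$. For small $c_\delta$ and large $d$, Lemma 6 gives (12). As in Appendix E, some $\theta\in\mathcal G$ then satisfies $\mu_\theta(\psi_\tau)-\hat\mu(\psi_\tau)\ge1-\delta$.

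The function $\psi_\tau$ depends only on $x$. In the coordinates of $\Omega$, its Lipschitz constant is therefore at most $1/(\rho\tau)$. By (1), $\|\hat\mu-\mu^*\|_{\rm TV}\ge1-\delta$ and $W_1(\hat\mu,\mu^*)\ge(1-\delta)\tau D/2$. ∎
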